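# How Far Must Sensitive Information Spread When Diffusion Probability Is Conserved?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu et al. limit sensitive information in a social network by changing the diffusion probabilities on the edges out of sensitive users while keeping their sum fixed. We ask whether such changes can halt the diffusion for good, and at what size. We consider networks with mutual links, at most $n$ users, minimum degree at least $d$, and outgoing probabilities that sum to at most a constant $k>2$ at each user. The information starts at one user and never expires. The manager acts before every hop and sees $r$ hops around the sensitive users.

Let $\tau=k/(k-2)$. If $2r-1\ge\tau$, the minimax expected final size lies between $\Omega(1+nd^{-\tau})$ and $O(1+nd^{-\tau+\varepsilon})$ for every $\varepsilon>0$, as it does with full knowledge. If $2r-1<\tau$ and $1/(\tau-2r+1)$ is not an integer, it is $\Theta(1+nd^{-(2r-1+1/q)})$, where $q$ is the least positive integer with $2r-1+1/q<\tau$. In contrast, disjoint pairwise changes, on which the algorithms of Wu et al. rely, lose almost half of a good regular expander with uniform probabilities.

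**Index Terms**—Information diffusion, Containment, Local information, Small dense subgraphs, Random lifts

## 1 Introduction

Blocking social links slows a rumor, but it also slows everything else that travels along them. Wu et al. [1] therefore impose a conservation law. The network manager may change the diffusion probabilities on edges whose sources hold sensitive information, provided that the sum of these probabilities stays the same. Their algorithms move probability towards users of low diffusion ability, and their guarantee is a regret bound against the best change in each round.

Such a guarantee does not say how many users are eventually reached. One might expect a conserved total to make the diffusion unstoppable. However, an edge between two sensitive users counts towards the total and can carry probability one without informing anyone new. A sufficiently dense sensitive set can thus absorb all of its own probability. Until the set is that dense, the manager must let it grow and can only choose where. This leads to our question: *how small can the final sensitive set be kept, and how much of the network must the manager see?*

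Known theorems on small dense subgraphs [6], [7] do not answer this. The manager needs a connected set through a given seed, has to find it from a partial view, and cannot pause the diffusion while building it.

We work with mutual links, at most $n$ nodes, minimum degree at least $d$, and diffusion abilities at most a constant $k>2$. Unlike [1], where a round has two hops and information can expire, we let the manager act before every hop and let the information last forever. With $\tau=k/(k-2)$, our contributions are as follows.

(1) In fully-known networks, the minimax expected final size from one seed is $\Omega(1+nd^{-\tau})$ and $O(1+nd^{-\tau+\varepsilon})$. The upper bound needs a view of only $\lceil (k-1)/(k-2)\rceil$ hops, which is two hops when $k\ge3$ (Theorem 2).

(2) For every shorter view of $r$ hops, we determine the size up to a constant factor, except at countably many values of $k$. The exponent is a staircase function of $k$ with values $2r-1+1/q$, for $q=1,2,\dots$ The exceptions are its jump points (Theorem 3).

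(3) On regular expanders with uniform probabilities, every policy built from the disjoint pairwise base-arms of [1] loses a constant fraction of the network, however well it learns (Proposition 1).

Section 2 states the problem. Sections 3 and 4 treat fully-known and semi-known networks, and Section 5 treats pairwise changes. Section 6 discusses earlier work and Section 7 concludes. The probabilistic estimates are proved in the appendices.

## 2 Preliminaries

### 2.1 Network Model

A network is a simple undirected graph. Each link $uv$ gives two *arcs* $(u,v)$ and $(v,u)$, with weights $w_{uv},w_{vu}\in[0,1]$. As in [1], the *diffusion ability* of $u$ is $D(u)=\sum_v w_{uv}$. We put $D(S)=\sum_{u\in S}D(u)$ and write $e(S)$ for the number of links inside $S$.

**Definition 1. (Network class.)** *An $(n,d,k)$-network has at most $n$ nodes, minimum degree at least $d$, and $D(u)\le k$ for all $u$.*

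**Definition 2. (Horizon.)** *For a manager with horizon $r\in\{1,2,\dots\}$, a node is informed if its distance from the current sensitive set is at most $r-1$. The manager knows only the neighbor lists and outgoing weights of informed nodes. A link is visible if it has an informed end. Horizon $r=\infty$ means that the network is fully known.*

With horizon 1, only the lists of sensitive nodes are known. Horizon 2 adds the lists of their neighbors, which is the information used by the fully-known algorithm of [1]. We will use the following consequence of the definition:

$$\text{a path of at most }2r\text{ links between two sensitive nodes is visible.}\tag{1}$$

### 2.2 Diffusion Model

The sensitive set $S$ initially consists of one *seed*. As in [1], the *target arcs* are all arcs with source in $S$, including those that end in $S$. In each round, the manager assigns probabilities $\beta_a\in[0,1]$ to the target arcs, subject to

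$$\sum_a\beta_a=D(S).\tag{2}$$

The target arcs then fire independently with these probabilities, and the heads of the fired arcs join $S$ permanently. Let $S_\infty$ be the final set.

**Definition 3. (Sealed set.)** *A set $S$ is sealed if $2e(S)\ge D(S)$.*

**Lemma 1.** *The manager can keep a sealed sensitive set unchanged forever. Under every policy, $S_\infty$ is almost surely sealed.*

*Proof.* If $S$ is sealed, its $2e(S)$ internal arcs can carry the whole sum (2). Otherwise, in every round some arc leaving $S$ has probability at least $(D(S)-2e(S))/n^2>0$. So the process almost surely does not stop at $S$, and there are finitely many sets $S$. □

### 2.3 Problem Formulation

If $k<2$, every connected set of at least $2/(2-k)$ nodes is sealed. We study the range where trees do not suffice, and assume throughout that $n>d\ge k>2$, with $n,d$ integers.

**Problem statement.** Determine

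$$W_r(n,d,k)=\inf_{\text{policy}}\ \sup_{\text{network, seed}}\ \mathbb E|S_\infty|,$$

where the infimum is over randomized policies with horizon $r$ and the supremum is over $(n,d,k)$-networks.

Implied constants may depend on $k$, $r$ and other fixed parameters, but never on $n$ or $d$. If the seed has diffusion ability zero, nothing spreads, so we assume that its ability is positive.

## 3 Containment in Fully-known Networks

**Solution overview.** We look for many small trees whose leaves are sensitive and whose other nodes bring more than $k/2$ links each on average. Random walks create the sensitive leaves. Once enough trees exist, they absorb the probability that the manager is forced to spend. We track the horizon throughout, so that the same algorithm serves in Section 4.

### 3.1 Steering and Sealing

To *fill* an ordered list of target arcs means to give them probability one in turn until the sum (2) is used up. The last arc used may receive a fraction.

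**Lemma 2. (Steering.)** *Suppose every node of $A$ is in or adjacent to the sensitive set $S$. The manager can almost surely reach a sensitive set that contains $A$ and has at most $(k+2)(|S|+|A|)$ nodes.*

*Proof.* Fix one arc from $S$ to each node of $A\setminus S$. In every round, fill the target arcs, beginning with the fixed arcs whose heads are not yet sensitive. Either only nodes of $A$ can become sensitive, or all of $A$ does. Hence the last round starts from some $S'\subseteq S\cup A$, and it uses at most $k|S'|+1$ arcs. The procedure ends almost surely because $D(S)>0$. □

Fix positive integers $\ell,q$ such that $m=\ell/q$ satisfies $m<2/(k-2)$. Put

$$p_j=\lceil jm\rceil\quad(0\le j\le q),\qquad t_j=p_j-p_{j-1}.$$

The following trees have evenly spaced leaves, as in [8], [9].

**Definition 4. (Caterpillar.)** *Let $1\le j\le q$ and $p_{j-1}\le i\le p_j$. An $(i,j)$-caterpillar consists of a path $x_0x_1\dots x_i$ and $j$ further links, called hairs,*

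$$x_{p_1}z_1,\ \dots,\ x_{p_{j-1}}z_{j-1},\ x_iz_j.$$

*Its $i+j+1$ nodes are distinct, and $x_0,z_1,\dots,z_j$ are sensitive. Its tip is $x_i$ and its last arc is $(x_i,z_j)$. It is closed if $i\le jm$, and visible if all its links are visible.*

Every $(i,j)$-caterpillar with $i<p_j$ is closed, and so is every $(p_q,q)$-caterpillar. We also regard a single sensitive node as a $(0,0)$-caterpillar with itself as tip.

**Lemma 3. (Sealing.)** *There is a constant $C_1\ge1$ with the following property. If the visible closed caterpillars have at least $C_1|S|$ distinct last arcs, the manager can keep the number of sensitive nodes at most $C_1|S|$ forever.*

*Proof.* Fix this family of caterpillars, and let $S'\supseteq S$ be the sensitive set at the present or a later time. For a member of the family, let $g$ be the largest index with $x_g\in S'$, and call $T=\{x_{g+1},\dots,x_i\}$ its *tail*.

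*Step 1: nonempty tails have a surplus.* If $g<i$, the number of hairs attached to $T$ is
$$j-\lfloor g/m\rfloor\ge(i-g)/m.$$
Thus at least $(1+1/m)|T|$ links of the caterpillar meet $T$. Let $a_T\ge1$ count those with their other end in $S'$, and let $\deg_T$ denote degree in the caterpillar. Define

$$f_T(Y)=a_T+\sum_{x\in Y\cap T}(\deg_T x-k),\qquad \delta=\min\{1,\,2+2/m-k\}>0.$$

Since $a_T+\sum_{x\in T}\deg_Tx$ counts each link meeting $T$ twice, we have $f_T(T)\ge\delta$.

*Step 2: many disjoint tails confine the diffusion.* Suppose we have $M=\lceil k|S'|/\delta\rceil$ pairwise disjoint nonempty tails. Let $U$ be their union together with $S'$, and let $B$ be the set of their nodes with $\deg_Tx>k$. Each node of $B$ has a hair, so it is adjacent to $S'$.

If $Y\subseteq B$, then $f_T(Y)\ge a_T\ge\delta$. If $B\subseteq Y\subseteq U\setminus S'$, then $f_T(Y)\ge f_T(T)\ge\delta$. In both cases the number of arcs from $S'\cup Y$ into $U$ is at least

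$$k|Y|+\sum_T f_T(Y)\ \ge\ k|Y|+k|S'|\ \ge\ D(S'\cup Y).\tag{3}$$

In each round, fill the target arcs ending in $U$, beginning with one arc to each non-sensitive node of $B$. The set $Y$ of nodes added to $S'$ then always satisfies $Y\subseteq B$ or $Y\supseteq B$. By (3), no other arc is ever needed. The diffusion stays in $U$, and $|U|\le|S'|+\ell M$.

*Step 3: otherwise all tails can be shortened.* Take a maximal collection of pairwise disjoint nonempty tails. If it has at least $M$ members, apply Step 2. If not, make all its nodes sensitive by at most $\ell$ applications of Lemma 2. This multiplies $|S'|$ by at most a constant. By maximality, it also shortens every nonempty tail in the family.

After at most $\ell$ repetitions, either Step 2 has been applied or all tails are empty. Throughout, there are at most $C_2|S|$ sensitive nodes, where $C_2$ depends only on $k,\ell,q$. Set $C_1=kC_2$. If all tails are empty, then at least $kC_2|S|$ distinct last arcs lie inside the sensitive set, which is therefore sealed. □

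### 3.2 Algorithm Design

We call the policy **SRW** (**S**ealing by **R**andom **W**alks).

**Algorithm 1: SRW**

While $S$ is not sealed, run the following *phase*.

1. Set $s\leftarrow|S|$.
2. For $j=1,\dots,q$, run *stage $j$*:
   - Let $X$ be the set of tips of visible $(p_{j-1},j-1)$-caterpillars. Skip the stage if $X$ is empty.
   - Run $s$ independent walks $y_0,y_1,\dots,y_{t_j+1}$ in parallel. Here $y_0$ is uniform in $X$, and $y_{u+1}$ is uniform among the first $d$ listed neighbors of $y_u$.
   - Each time the $s$ positions $y_u$ have been drawn, make them sensitive by Lemma 2 before continuing.
3. If Lemma 3 applies, follow its policy forever.

Once $S$ is sealed, keep it unchanged.

The walks use only the lists of sensitive nodes. An unsealed set does not contain the first $d$ neighbors of all its nodes, since $d\ge k$. So the algorithm almost surely does not loop forever at one unsealed set.

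A phase calls Lemma 2 at most $\ell+2q$ times before line 3. These calls multiply $|S|$ by at most
$$\Lambda=(2k+4)^{\ell+2q}.$$

### 3.3 Performance Analysis

Call $(\ell,q)$ *admissible for horizon $r$* if $t_1\le2r-1$ and $t_j\le2r-2$ for $2\le j\le q$.

**Lemma 4.** *For an admissible pair there are constants $C_0,d_0\ge1$ such that the following holds for $d\ge d_0$. Whatever the earlier history, a phase that begins with $s\ge C_0(1+nd^{-1-m})$ applies Lemma 3 with probability at least $1-1/(2\Lambda)$.*

The proof is in Appendix A.

**Theorem 1.** *Let $m=\ell/q<2/(k-2)$, with $(\ell,q)$ admissible for horizon $r$. On every $(n,d,k)$-network and from every seed, **SRW** with horizon $r$ achieves*
$$\mathbb E|S_\infty|=O(1+nd^{-1-m}).$$

*Proof.* For $d<d_0$ the bound is trivial. Otherwise put $s^*=C_0(1+nd^{-1-m})$. If the last phase begins with $s$ nodes, then $|S_\infty|\le C_1\Lambda s$.

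Consider the phases that begin with at least $s^*$ nodes. The $i$-th of them begins with at most $\Lambda^is^*$ nodes, and by Lemma 4 it occurs with probability at most $(2\Lambda)^{1-i}$. Hence

$$\mathbb E|S_\infty|\le C_1\Lambda s^*\Big(1+\sum_{i\ge1}\Lambda^i(2\Lambda)^{1-i}\Big)=O(s^*).\qquad\square$$

For lower bounds we use a *random lift* of the complete graph [10]. Take $d+1$ classes of $N=\lfloor n/(d+1)\rfloor\ge n/(4d)$ nodes each, and join every two classes by an independent uniform perfect matching. Give every arc weight $k/d$, order neighbor lists by class, and fix the seed. This is a $d$-regular $(n,d,k)$-network, in which $S$ is sealed exactly when $e(S)\ge k|S|/2$.

**Theorem 2.** *Let $\tau=k/(k-2)$. For every horizon, $W_r(n,d,k)=\Omega(1+nd^{-\tau})$. If $2r-1\ge\tau$, and in particular if $r=\infty$, then for every $\varepsilon>0$,*
$$W_r(n,d,k)=O(1+nd^{-\tau+\varepsilon}).$$

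*Proof.* Choose a positive rational $m$ with $\tau-1-\varepsilon<m<\tau-1=2/(k-2)$. If $2r-1\ge\tau$, then $t_j\le\lceil m\rceil\le2r-2$, and Theorem 1 gives the upper bound.

The lower bound is the standard first-moment calculation (compare [6, Proposition 1.1]). Let $t\le c\,nd^{-\tau}$ with $c$ small, so that $t\le N/2$ and $4\mathrm etd/n\le1$. Any $h$ given links on $t$ nodes are all present in the lift with probability at most $(2/N)^h$. Taking $h=\lceil kt/2\rceil$, the expected number of sealed $t$-sets is at most

$$\Big(\frac{\mathrm en}{t}\Big)^t\Big(\frac{4\mathrm etd}{n}\Big)^{kt/2}\le\big(\mathrm e(4\mathrm e)^{k/2}c^{k/2-1}\big)^t\le4^{-t}.$$

So with probability at least $2/3$ there is no nonempty sealed set of at most $c\,nd^{-\tau}$ nodes. Lemma 1 and $|S_\infty|\ge1$ complete the proof. □

## 4 Containment in Semi-known Networks

### 4.1 The Staircase

When $2r-1<\tau$, the horizon restricts which caterpillars **SRW** can see. We show that, away from the jump points, no policy can do better by more than a constant factor.

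**Theorem 3.** *Suppose $2r-1<\tau$, and let $q$ be the least positive integer with $2r-1+1/q<\tau$. Then*

$$W_r(n,d,k)=O\big(1+nd^{-(2r-1+1/q)}\big).$$

*If $1/(\tau-2r+1)$ is not an integer, then also*

$$W_r(n,d,k)=\Omega\big(1+nd^{-(2r-1+1/q)}\big).$$

For the upper bound, take $\ell=(2r-2)q+1$. Then $t_1=2r-1$ and $t_j=2r-2$ for $j\ge2$, so Theorem 1 applies.

For the lower bound, put $\mu=2r-2+1/(q-1)$, with $1/\mu=0$ when $q=1$. The non-integrality assumption gives $\mu>\tau-1$, that is,

$$\gamma:=k/2-1-1/\mu>0.$$

We will show that a small sensitive set in the random lift is unlikely to have many more than $1+1/\mu$ links per node.

### 4.2 Exploring the Random Lift

Fix a policy and a real number $s$ with $1\le s\le nd^{-(2r-1)}/16$. Run the process, but *abort* as soon as more than $s$ nodes are sensitive, without exposing anything further. Until then, expose the links of newly informed nodes one at a time, in breadth-first order.

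A node is *seen* if it is the seed or an end of an exposed link. At most $2sd^{r-1}$ nodes become informed, and at most $2sd^r$ are seen.

Each matching has at most $2sd^{r-1}\le N/2$ exposed links, and given the history it is uniform on its remaining nodes. Hence a link being exposed at $u$ ends at any specified node with conditional probability at most

$$2/N\le8d/n.\tag{4}$$

If this link ends at an unseen node $v$, we call $u$ the *parent* $\pi(v)$. Otherwise we call $\xi=(u,v)$ a *collision*. We place a path of $r$ dummy ancestors above the seed. The two *legs* of $\xi$ are

$$u,\pi(u),\dots,\pi^{r-2}(u)\qquad\text{and}\qquad v,\pi(v),\dots,\pi^{r-1}(v).$$

They have $r-1$ and $r$ nodes, so the first is empty when $r=1$. The last node of a nonempty leg is its *top*. Let $I(\xi)$ be the union of the legs.

Within a set $\mathcal A$ of collisions, a leg of a member is *pinned* if its top lies in $I(\xi')$ for an earlier member $\xi'$.

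**Definition 5. (Bad collision.)** *A collision is bad if at least one of the following holds, and good otherwise.*

- *(B1) Its legs intersect.*
- *(B2) A non-top node of one of its legs lies in $I(\xi')$ for an earlier collision $\xi'$.*
- *(B3) It is the latest member of a set $\mathcal A$ of at most $q$ collisions that has at least $\min\{|\mathcal A|,q-1\}$ pinned legs.*

Let $Z_s$ be the number of bad collisions in the run.

### 4.3 Lower Bound Analysis

**Lemma 5.** *If the run is never aborted, then $e(S_\infty)\le(1+1/\mu)|S_\infty|+Z_s$.*

*Proof.* We first show that every nonempty set $\mathcal A$ of good collisions satisfies

$$\Big|\bigcup_{\xi\in\mathcal A}I(\xi)\Big|\ge\mu|\mathcal A|.\tag{5}$$

For $q=1$, (B3) makes every collision bad, so let $q\ge2$. Join two collisions when their sets $I(\xi)$ intersect. It suffices to prove (5) when $\mathcal A$ is connected.

Add the members of any set of good collisions in time order. By (B2), a new member meets earlier ones only at the tops of its pinned legs. The earlier members containing a given node are already joined to each other. Hence a connected set of $h$ good collisions has at least $h-1$ pinned legs.

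By (B3), there is therefore no connected set of $q$ good collisions, and so $h=|\mathcal A|\le q-1$. By (B3) again, $\mathcal A$ has at most $h-1$ pinned legs. By (B1) and (B2), its union has at least
$$(2r-1)h-(h-1)\ge\mu h$$
nodes. This proves (5).

Now write $S=S_\infty$, and let $R$ be the set of nodes of $S$ whose parent is not in $S$. Every link inside $S$ has been exposed, and exactly $|S|-|R|$ of them are parent links. At most $Z_s$ are bad collisions. By (5), at most $|S|/\mu$ are good collisions with $I(\xi)\subseteq S$.

Each remaining link is a good collision with a leg that starts in $S$ and leaves it. This leg has a non-top node in $R$. By (B2), two good collisions cannot share such a node, so at most $|R|$ links remain. Adding the four counts proves the lemma. □

**Lemma 6.** *With $\eta=sd^{2r-1}/n$, we have $\mathbb EZ_s=O\big(s(\eta+d\eta^q)\big)$.*

The proof is in Appendix B.

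*Proof of the lower bound in Theorem 3.* Let $s_0=c\,nd^{-(2r-1+1/q)}$ with $c\le1/16$, and consider a scale $s=2^{-i}s_0\ge1$ with integer $i\ge0$. Then $\eta=c2^{-i}d^{-1/q}$, so $\eta+d\eta^q\le2c2^{-i}$.

If $s/2<|S_\infty|\le s$, the run at scale $s$ is not aborted. Lemmas 1 and 5 then give $Z_s\ge\gamma s/2$ almost surely. By Lemma 6 and Markov's inequality, this has probability $O(c2^{-i})$.

Summing over the scales gives $\Pr(|S_\infty|\le s_0)=O(c)$, which is at most $1/2$ for small $c$. Thus every policy has $\mathbb E|S_\infty|\ge\max\{1,s_0/2\}$ on the random lift, and hence on some fixed lift. □

## 5 Comparison with Pairwise Variations

Table 1 lists some of the exponents given by Theorems 2 and 3. For example, when $k=3$ and $n\ge d^3$, a second hop of visibility reduces the minimax size from order $n/d^2$ to $n/d^{3-o(1)}$. Further hops do not improve the exponent.

**TABLE 1.** The exponent $\theta$ in the minimax size $1+nd^{-\theta}$. Starred entries are tight up to a factor $O(d^\varepsilon)$, and the others up to a constant.

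| $k$ | $r=1$ | $r=2$ | $3\le r\le\infty$ |
|---|---|---|---|
| $5/2$ | $2$ | $4$ | $5^*$ |
| $11/4$ | $2$ | $7/2$ | $(11/3)^*$ |
| $3$ | $2$ | $3^*$ | $3^*$ |
| $5$ | $3/2$ | $(5/3)^*$ | $(5/3)^*$ |

The algorithms **ADFN** and **ADSN** of [1] use only part of the freedom in (2). A *base-arm* moves probability from one target arc to another, and the *valid rule* requires the base-arms of a round to involve disjoint pairs of arcs [1, Definitions 5 and 6]. This restriction alone rules out bounds like those above.

**Proposition 1.** *Consider a $d$-regular network on $n$ nodes with all weights equal to $w>0$. Let $\lambda\ge0$ be an upper bound on its second largest adjacency eigenvalue. If in every round $\beta$ is obtained from the original weights by base-arms obeying the valid rule, then almost surely*
$$|S_\infty|\ge(1/2-\lambda/d)\,n.$$

*Proof.* Suppose the arcs leaving $S$ outnumber its internal arcs. Then some leaving arc is unpaired or is paired with another leaving arc, so the leaving arcs carry total probability at least $w$. As in Lemma 1, the process almost surely does not stop at $S$.

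Therefore $2e(S_\infty)\ge d|S_\infty|/2$. On the other hand, expanding the indicator vector of any set $S$ in eigenvectors gives $2e(S)\le d|S|^2/n+\lambda|S|$. The two inequalities prove the claim. □

For fixed $d$ and $\varepsilon>0$, a random $d$-regular graph has second eigenvalue at most $2\sqrt{d-1}+\varepsilon$ with probability tending to one [11]. On such graphs, with $w=k/d$ and $d$ large, pairwise policies lose almost half of the users or more. The fraction lost by **SRW** tends to zero as $d$ grows.

## 6 Related Works

Many interventions against harmful diffusion delete a limited number of links [2]–[4]. The conservation law, the target edges, and the distinction between fully-known and semi-known networks come from Wu et al. [1]. We know of no earlier analysis of the optimal final size under their law.

The closest mathematical result is due to Janzer, Sudakov and Tomon [6], who proved a conjecture of Feige and Wagner. For fixed $k>2$ and large $d\le n^{1/\tau}$, every $n$-node graph of average degree at least $d$ has a subgraph of average degree at least $k$ on at most $nd^{-\tau}(\log d)^{O(1)}$ nodes. Hunter, Janzer, Janzer and Sudakov [7] recently obtained minimum degree $k$ for even $k\ge4$, with a factor polylogarithmic in $n$. The exponent $\tau$ and its first-moment lower bound belong to this line of work.

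With weights $w_{uv}=k/\deg(u)$, our sealed sets are exactly the sets of average degree at least $k$. Theorem 2 assumes a minimum degree and has a weaker error factor than [6]. In return, its set is connected, contains any prescribed node, and is built from a bounded view under forced growth. Theorem 3 has no counterpart in [6] or [7].

Caterpillars with evenly spaced leaves were used by Bhaskara et al. [9] for the densest $k$-subgraph problem and by Bukh and Conlon [8] for extremal exponents. They also drive the proof in [6]. The alternation in Appendix A between extending a path and attaching a hair follows the idea of [9].

Our horizon is essentially the local information model of Borgs et al. [5] without jumps. They also add random neighbors to compensate for a limited view. Local algorithms for approximately densest subgraphs appear in [12], [13], and adaptive probing for cliques in [14]. For $r=1$, the size $nd^{-(1+1/q)}$ has the order of the critical seed size for bootstrap percolation with threshold $q+1$ on a random graph [15].

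## 7 Conclusion and Future Work

Conserving diffusion probability is compatible with halting sensitive information. With mutual links, minimum degree at least $d$, diffusion abilities at most $k>2$ and control at every hop, the optimal exponent is $k/(k-2)$ once the horizon reaches $(k-1)/(k-2)$. Below that horizon it follows a staircase.

Three questions remain. At the jump points, which for $r=1$ are the even integers $k\ge4$, our bounds from Theorems 2 and 3 do not match. We do not know how much of the factor $d^\varepsilon$ in Theorem 2 is necessary. Finally, we have not treated one-way links, expiring information, or the uncontrolled second hop in the rounds of [1].

## Appendix A: Proof for Lemma 4

Define constants

$$K=C_1\Lambda,\qquad c_0=1,\qquad K_u=\frac{16K}{c_u},\qquad c_{u+1}=\frac{c_u}{4K_u},\qquad c=c_\ell.$$

Choose $C_0\ge128K/c^2$ such that $q\exp(-cC_0/64)\le1/(2\Lambda)$. Then choose
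$$d_0\ge\max\{2(\ell+q+1),\ 8K/c,\ C_0^{1/m}\}.$$
The hypotheses of the lemma give

$$\sigma:=\min\{1,sd/n\}\ge C_0d^{-m}.\tag{6}$$

A visible caterpillar remains one as $S$ grows, and $|S|\le\Lambda s$ at line 3. It therefore suffices to obtain $Ks$ distinct last arcs of visible closed caterpillars. We call this *success*. Let $X_0$ be the sensitive set at the start of the phase, and let $X_j$ be the set of tips of visible $(p_j,j)$-caterpillars after stage $j$.

**Lemma A.1.** *Condition on the history before stage $j$, and suppose $|X_{j-1}|\ge s$. With probability at least $1-\exp(-cs/64)$, the stage yields success or*
$$|X_j|\ge Kd^{t_j-m}|X_{j-1}|.$$

This implies Lemma 4. Indeed, outside an event of probability at most $1/(2\Lambda)$, induction gives either success or
$$|X_j|\ge K^jd^{p_j-jm}s\ge Ks\qquad(1\le j\le q).$$
Since $(p_q,q)$-caterpillars are closed and distinct tips give distinct last arcs, the second outcome is also a success.

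*Proof of Lemma A.1.* Write $X=X_{j-1}$ and $t=t_j$. For each $x\in X$, fix a visible $(p_{j-1},j-1)$-caterpillar $\Gamma(x)$ with tip $x$.

A *level $u$* is a set $Y_u$ of at least $c_u|X|d^u$ nodes, together with one *route* to each $y\in Y_u$. A route is a possible initial segment $y_0,\dots,y_u=y$ of a walk, with $y_1,\dots,y_u$ distinct and outside $\Gamma(y_0)$. The set $Y_0=X$ is a level 0. Levels are fixed before the walks are drawn and are used only in the analysis.

For $y\in Y_u$ with $u\le t$, call an arc $(y,z)$ *fresh* if $z$ is among the first $d$ neighbors of $y$ and lies neither on the route to $y$ nor in $\Gamma(y_0)$. Each $y$ has at least $d/2$ fresh arcs. We reveal the $s$ walks one at a time, and call a fresh arc *captured* once its head lies on a revealed walk. We use three facts.

- **(F1)** For any set $E$ of fresh arcs of level $u$, a walk has $(y_u,y_{u+1})\in E$ with probability at least $|E|/(|X|d^{u+1})$. This holds because different arcs extend their routes to different initial segments.
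- **(F2)** At the end of the stage, a captured arc of level $u$ is the last arc of a visible $(p_{j-1}+u,j)$-caterpillar. This caterpillar consists of $\Gamma(y_0)$, the route and the arc. For $j=1$, the new links form a path of at most $t_1+1\le2r$ links between sensitive nodes. For $j\ge2$, adding the last hair of $\Gamma(y_0)$ gives such a path of at most $t_j+2\le2r$ links. Visibility follows from (1).
- **(F3)** Suppose that, until some goal is met, each walk is *useful* with conditional probability at least $c_u/8$. By comparison with a binomial variable and the Chernoff bound, with probability at least $1-\exp(-c_us/64)$ either the goal is met or at least $c_us/16$ walks are useful.

*Building the levels.* Suppose a level $u<t$ has been built. Call a node *heavy* if it is the head of at least $K_u$ fresh arcs of this level.

If at least half of the fresh arcs have non-heavy heads, these heads number at least
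$$\frac{c_u|X|d^{u+1}}{4K_u}=c_{u+1}|X|d^{u+1}.$$
Choosing one fresh arc into each of them gives a level $u+1$.

Otherwise, at least $c_u|X|d^{u+1}/4$ fresh arcs have heavy heads. The goal is then to capture $Ks$ of them. Since $Ks\le c_u|X|d^{u+1}/8$, at least $c_u|X|d^{u+1}/8$ of them remain uncaptured until the goal is met. By (F1), the next walk traverses one of these with probability at least $c_u/8$. It then captures at least $K_u$ new arcs, and we call it useful.

As $K_uc_us/16=Ks$, (F3) shows that the goal is met with the required probability. Since $u<t$, the caterpillars given by (F2) are closed, and we have success.

*Attaching the hair.* It remains to treat the case where a level $Y=Y_t$ has been built. Call $y\in Y$ *covered* once one of its fresh arcs is captured. The goal is now to cover half of $Y$.

Until then, the uncovered nodes have at least $d|Y|/4$ fresh arcs. Heads that receive fewer than $d|Y|/(8n)$ of these arcs account for at most $d|Y|/8$ of them. By (F1), the next walk traverses one of the other arcs with probability at least $c_t/8$. It then covers at least $d|Y|/(8n)$ new nodes, and we call it useful.

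By (F2), all covered nodes belong to $X_j$. So by (F3), with the required probability,

$$|X_j|\ \ge\ \min\Big\{\frac{|Y|}2,\ \frac{c_ts}{16}\cdot\frac{d|Y|}{8n}\Big\}\ \ge\ \frac{c_t^2}{128}\,\sigma d^t|X|\ \ge\ Kd^{t-m}|X|,$$

where the last step uses (6). □

## Appendix B: Proof for Lemma 6

Consider a leg with $b$ nodes, where $b\in\{r-1,r\}$. Over the whole run, the corresponding end of the collision has at most $2sd^b$ possible values. This also holds for $b=0$.

Every node has at most $d$ children. If the top of the leg must lie in a given set of bounded size, the end therefore has only $O(d^{b-1})$ possible values. If a non-top node must lie in such a set, it has $O(d^{b-2})$.

An ordered pair $(u,v)$ can become a collision in at most one exposure, and its legs are determined before that exposure. By (4), conditional on any history, the expected number of later collisions is

$$O(sd^{r-1}\cdot sd^r\cdot d/n)=O(sd\eta).$$

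This bound gains a factor $O(1/(sd))$ for each leg whose top must lie in an already determined bounded set. It gains a factor $O(1/(sd^2))$ if a non-top node of a leg must lie in such a set. The bounds are deterministic, so by iterated conditioning they multiply when we count time-ordered tuples of collisions.

*Type (B1).* Given $u$, the node $v$ must lie at most $r-1$ generations below a node of the first leg. This leaves $O(d^{r-1})$ choices. The expected number of these collisions is
$$O(sd^{r-1}\cdot d^{r-1}\cdot d/n)=O(\eta).$$

*Type (B2).* Counting pairs $(\xi',\xi)$, the expected number is
$$O\big((sd\eta)^2/(sd^2)\big)=O(s\eta^2).$$

*Type (B3).* For $h\le q$, there are boundedly many ways to choose $a$ legs in a time-ordered $h$-tuple. The expected number of $h$-sets with at least $a$ pinned legs is thus
$$O\big((sd\eta)^h(sd)^{-a}\big).$$
For $a=h\le q-1$ this is $O(\eta^h)$. For $h=q$ and $a=q-1$ it is $O(sd\eta^q)$.

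Since $\eta\le1$ and $s\ge1$, the three types together contribute $O(s(\eta+d\eta^q))$. □
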